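\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\KK}{\mathcal K}
\newcommand{\la}{\lambda}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Hierarchical Cyclic Pursuit with Arbitrary Macro-Vertices: Exact Order and Genus of the Spectral Curves for Generic Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study strongly connected directed networks formed by $m$ copies of an $n$-node macro-vertex placed around a ring. The arcs inside and between the copies are arbitrary, provided that they repeat periodically. For all positive weights, the Laplacian spectra for all $m$ lie on one algebraic curve of order at most $D$, where $D$ is given by an explicit formula in terms of the packings of disjoint cycles. For generic weights this order is exact: the curve is irreducible and bounded, the closure of the spectra fills it up to finitely many points, and its genus is given by a second formula. It follows that the order $2n$, previously known for unweighted nearest-neighbor rings, is the least possible generic order, and we describe the topologies that attain it. For nearest-neighbor rings we find the exact order for all weights, and we count the curves in the unweighted case. For generic weights we also obtain a finite consensus test that covers all network sizes.
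\end{abstract}

\section{Introduction}

Whether a network of identical linear agents reaches consensus depends on the position of its Laplacian eigenvalues in the complex plane \cite{PolyakTsypkin,Hara}. If the network grows by repeating one component, one would like to describe these eigenvalues for all sizes at once. The simplest case is \emph{cyclic pursuit}, where every agent follows its predecessor on a ring and all eigenvalues lie on a fixed circle.

Agaev and Chebotarev \cite{AC} computed the Laplacian characteristic polynomials of unweighted rings in which some agents also follow their successors. When every second agent does so, the spectrum lies on Cassini ovals \cite{PC}. Parsegov, Chebotarev, Shcherbakov, and Ib\'a\~nez \cite[Theorem~2]{Source} proved that for any such ring with period $n$, the spectrum lies on a bounded algebraic curve of order $2n$ that does not depend on the number of periods. They also bounded the number of these curves by a quantity that grows as $2^n/n$. Their argument relies on the fact that only one cycle travels around the ring. Two-layer pursuit schemes were studied in \cite{TwoLayer}, and regions containing the spectra of weighted rings were recently obtained in \cite{KOI}.

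Related questions arise in other fields. The reduction of a periodic matrix to an $n\times n$ symbol is classical; see \cite{LuYou} for non-Hermitian tridiagonal operators and \cite{Giandinoto} for the Newton polygons of banded block symbols. For $n=1$, the spectrum locus is the image of the unit circle under a Laurent polynomial, and its algebraic closure was studied by means of resultants in \cite{Quine,KY}. Orevkov \cite{Orevkov} settled the irreducibility of polynomial lemniscates. Generic irreducibility of the characteristic polynomial of the symbol (the Bloch variety) was studied for periodic graph operators in \cite{FaustLiu,Li}. The curve containing a non-Hermitian spectrum is a different object: it is a projection of the fiber product of the Bloch variety with its mirror image. Its order can drop even when the Bloch variety is irreducible (see Corollary~\ref{cor:count}).

In this paper, we extend \cite[Theorem~2]{Source} to all periodic ring topologies that are strongly connected for every ring length, and we make it exact. Theorem~\ref{th:main} gives a curve of order at most
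\[
D=2\sum_{i,k=1}^n\max(a_i,b_k),
\]
where the numbers $a_i$ and $b_k$ measure how fast disjoint cycles can travel around the ring in the two directions. For generic weights, the curve is irreducible of order exactly $D$, so that no curve of lower order contains the spectra. We also find its genus. For nearest-neighbor rings, which include all digraphs of \cite{Source}, Theorem~\ref{th:rings} gives the exact order with no genericity assumption. In the unweighted case, this order can be a proper divisor of $2n$, and the number of curves is $e^{O(\sqrt n)}$.

Section~\ref{sec:prelim} contains the definitions and states the problem. The results on the spectra are proved in Section~\ref{sec:spectra} and applied to consensus in Section~\ref{sec:cons}.

We write $j=\sqrt{-1}$, $\C^*=\C\setminus\{0\}$, and $\C^+$ for the open right half-plane. Irreducibility always means irreducibility over $\C$. A property holds for \emph{generic} parameters if it holds outside the zero set of some nonzero polynomial in these parameters.

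\section{Preliminaries and Problem Statement}\label{sec:prelim}

A macro-vertex and its connections to the other macro-vertices are described together by one finite digraph.

\begin{definition}
A \emph{pattern} $\HH$ is a digraph with nodes $1,\dots,n$ and a finite arc set $\EE$; loops and multiple arcs are allowed. An arc $e$ goes from $e^-$ to $e^+$ and carries a \emph{shift} $\sigma_e\in\Z$. Given weights $w_e>0$, the \emph{round replication} $\HH_m$ has the node set $\{1,\dots,n\}\times\Z_m$ and, for all $e\in\EE$ and $k\in\Z_m$, an arc of weight $w_e$ from $(e^-,k)$ to $(e^+,k+\sigma_e)$.
\end{definition}

The Laplacian matrix $\LL_m$ of $\HH_m$ is the diagonal matrix of weighted outdegrees minus the weighted adjacency matrix. By a cycle we mean a simple directed cycle, possibly a loop. The \emph{winding} of a cycle or closed walk of $\HH$ is the sum of its shifts.

\begin{definition}
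A pattern is \emph{admissible} if it is strongly connected and the windings of its cycles have greatest common divisor~$1$.
\end{definition}

Admissibility means exactly that all $\HH_m$ are strongly connected. Indeed, in a strongly connected pattern, the windings of the closed walks at a node form, modulo $m$, the subgroup of $\Z_m$ generated by the windings of the cycles.

Let $E_{ik}$ be the $n\times n$ matrix units. Put
\begin{align*}
L(z)&=\sum_{e\in\EE}w_e\big(E_{e^-e^-}-z^{\sigma_e}E_{e^-e^+}\big),\\
F(\la,z)&=\det\big(L(z)-\la I_n\big),
\end{align*}
and define the \emph{spectrum locus}
\[
\Lambda=\{\la\in\C:\ F(\la,z)=0\text{ for some }z\text{ with }|z|=1\}.
\]
The following facts are standard.

\begin{lemma}\label{lem:floquet}
We have $\det(\LL_m-\la I)=\prod_{z^m=1}F(\la,z)$. The set $\Lambda$ is the closure of the union of the spectra of all $\LL_m$. It is compact and lies in $\C^+\cup\{0\}$.
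\end{lemma}

\begin{proof}
For $z^m=1$, the matrix $\LL_m$ acts as $L(z)$ on the vectors with entries $v_iz^k$. These $m$ subspaces span the whole space. The second claim follows from the density of the roots of unity and the continuity of eigenvalues. Finally, considering the largest entry of an eigenvector shows that every $\la\in\Lambda$ satisfies $|\la-d_i(w)|\le d_i(w)$ for some $i$, where $d_i(w)=\sum_{e^-=i}w_e$.
\end{proof}

We identify $\la=x+jy$ with $(x,y)\in\R^2$. Our goals are:
\begin{itemize}
\item to find the curve of least order that contains $\Lambda$, and to express its order and genus in terms of the pattern;
\item to use this curve to test consensus for all $m$ at once.
\end{itemize}

\section{Laplacian Spectra of Periodic Ring Digraphs}\label{sec:spectra}

Throughout this section the pattern is admissible. We first relate $F$ to the cycles of the pattern and establish its generic properties. We then prove the main theorem and turn to special topologies.

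\subsection{Cycle Packings and the Characteristic Polynomial}

A \emph{packing} $C$ is a set of node-disjoint cycles of $\HH$, possibly empty. Let $|C|$ be the number of nodes it covers, $\#C$ the number of its cycles, and $\sigma(C)$ the sum of their windings.

\begin{definition}
Let $h$ be the least concave nondecreasing function on $[0,n]$ such that $h(|C|)\ge\sigma(C)$ for all packings $C$. The \emph{forward slopes} of $\HH$ are $a_i=h(i)-h(i-1)$, $i=1,\dots,n$. The \emph{backward slopes} $b_i$ are defined in the same way with $-\sigma(C)$ in place of $\sigma(C)$.
\end{definition}

Both sequences are rational, nonnegative, and nonincreasing. They are the positive parts of max-plus algebraic eigenvalues, which govern the generic growth of ordinary eigenvalues \cite{ABG} and can be computed in polynomial time \cite{BB}. We put
\[
p=\sum_i a_i=\max_C\sigma(C),\qquad q=\sum_i b_i=-\min_C\sigma(C).
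\]
By admissibility, $p+q\ge1$. Let
\[
\Pi=\operatorname{conv}\{(l,\sigma(C)):\ C\text{ a packing},\ 0\le l\le n-|C|\}.
\]
This two-dimensional polygon has the vertex $(n,0)$ and a vertical edge from $(0,-q)$ to $(0,p)$. In the $i$th unit step to the left of $(n,0)$, its upper boundary rises by $a_i$ and its lower boundary falls by $b_i$.

It is convenient to make the diagonal of $L(z)$ independent of the weights for a while. The expansion of the determinant gives
\begin{align*}
\Phi(\xi,\eta)&:=\det\Big(\operatorname{diag}(\xi)-\sum_e\eta_eE_{e^-e^+}\Big)\\
&=\sum_C(-1)^{\#C}\prod_{e\in C}\eta_e\prod_{i\notin C}\xi_i .
\end{align*}
For $(d,w)\in\C^M$, where $M=n+|\EE|$, we substitute $\xi_i=d_i-\la$ and $\eta_e=w_ez^{\sigma_e}$ and obtain
\begin{equation}\label{eq:expansion}
F_{d,w}(\la,z)=\sum_C(-1)^{\#C}z^{\sigma(C)}\prod_{e\in C}w_e\prod_{i\notin C}(d_i-\la).
\end{equation}
The Laplacian case is $d_i=d_i(w)$. The leading term of $F_{d,w}$ in $\la$ is $(-\la)^n$.

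A \emph{critical zero} of a function is a zero at which its gradient vanishes. The \emph{truncation} of a Laurent polynomial to a face of its Newton polygon is the sum of the terms whose exponents lie on that face.

\begin{lemma}\label{lem:generic}
For generic $(d,w)$, the polynomial $G=F_{d,w}$ has the following properties.
\begin{itemize}
\item[\rm(P1)] Its Newton polygon is $\Pi$, and its truncations to the edges have no critical zeros in $(\C^*)^2$.
\item[\rm(P2)] It has no critical zeros in $\C\times\C^*$.
\item[\rm(P3)] $G(\la,t^k)$ is irreducible in $\C[\la,t^{\pm1}]$ for every $k\ge1$, and $G(\la,cz)\not\equiv G(\la,z)$ for $c\in\C^*\setminus\{1\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(P1) In the full expansion of \eqref{eq:expansion}, each monomial in $(d,w)$ occurs at most once. Hence there are no cancellations, and the Newton polygon is generically $\Pi$.

The truncation to an edge is a monomial times a polynomial $g(t)$ in one primitive Laurent monomial $t$. Here $g$ has coefficients in $\C[d,w]$ and a nonzero constant term. We must show that its discriminant is not identically zero. Otherwise, by Gauss's lemma, $g_1^2$ divides $g$ for some $g_1\in\C[d,w,t]$ of positive degree in $t$. Since $g$ has degree at most one in each parameter, $g_1\in\C[t]$. Then $g_1$ divides the coefficient in $g$ of every monomial in $(d,w)$. The nonzero coefficients have the form $\pm t^k$, and one of them is $\pm1$, a contradiction.

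(P2) We first recall why $\Phi$ is irreducible. It has degree exactly one in every variable, because every arc lies on a cycle. In a factorization of $\Phi$, the factors therefore depend on disjoint sets of variables, and any two variables from different factors occur together in some monomial of $\Phi$. But $\eta_e$ never occurs together with $\xi_{e^-}$ or $\xi_{e^+}$. By connectivity, all variables belong to one factor.

Next, the set of critical zeros of $\Phi$ has codimension at least three in $\C^M$. (Stronger results on such polynomials are known \cite{BMW}, but this one has a short proof.) Suppose that it has an irreducible component $S$ of codimension at most two. For any variable $\zeta$, write $\Phi=\zeta\Phi_1+\Phi_0$ with $\Phi_0,\Phi_1$ independent of $\zeta$. These two polynomials are coprime and vanish on $S$. Hence $S$ is a component of $\{\Phi_0=\Phi_1=0\}$ and is invariant under translations in $\zeta$. As this holds for every variable, $S=\C^M$, which is absurd.

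The substitution $(d,w,\la,z)\mapsto(\xi,\eta,\la,z)$ is an automorphism of $\C^M\times\C\times\C^*$. Thus the points of the hypersurface $\{F_{d,w}(\la,z)=0\}$ at which $\nabla\Phi=0$ form a set of dimension at most $M-1$. The projection of this set to $\C^M$ misses generic $(d,w)$. The rest of the hypersurface is smooth, and by the algebraic Sard theorem, generic $(d,w)$ is a regular value of its projection. This means that $(G_\la,G_z)\ne0$ wherever $G=0$.

(P3) Irreducibility under (P1) and (P2) is classical \cite{Khovanskii}; we recall the argument. The map $t\mapsto t^k$ is unramified on $\C^*$. Hence neither $G(\la,t^k)$ nor its truncations have critical zeros in $(\C^*)^2$. Suppose that $G(\la,t^k)=G_1G_2$, where neither factor is a monomial. Then $G_1$ and $G_2$ have no common zeros in $(\C^*)^2$, and neither do their truncations in any direction. Under the latter condition, Bernstein's theorem \cite{Bernstein} says that the number of common zeros equals the normalized mixed area of the two Newton polygons. This is positive, since neither polygon is a point and their sum is two-dimensional. We have a contradiction. Also, $\la$ does not divide $G$, so irreducibility follows.

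Finally, for generic parameters $G$ contains the power $z^{\sigma(C)}$ for every cycle $C$. These exponents have greatest common divisor~$1$, which gives the last claim.
\end{proof}

Note that if $G$ satisfies (P3), then
\begin{equation}\label{eq:noflat}
G(\la,\cdot)\not\equiv0\quad\text{for every }\la\in\C .
\end{equation}

If $G$ is real and $|z|=1$, then $G(\la,z)=0$ implies $G(\bar\la,1/z)=0$. This leads us to the system
\begin{equation}\label{eq:system}
G(\la,z)=0,\qquad G(\mu,1/z)=0,\qquad z\in\C^*.
\end{equation}
Its two equations have the same coefficients, so they cannot be perturbed independently. We separate them by biasing the weights along the ring, which moves them in opposite directions. Let $\delta(z)$ be the discriminant of $G$ in $\la$, with $\delta=1$ if $n=1$.

\begin{lemma}\label{lem:bias}
For generic $(d,w)$, the polynomial $G=F_{d,w}$ also has the following properties.
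\begin{itemize}
\item[\rm(P4)] $\delta(z)$ and $\delta(1/z)$ have no common zeros in $\C^*$.
\item[\rm(P5)] There are only finitely many pairs $(\la,\mu)$ for which \eqref{eq:system} has more than one solution $z$.
\end{itemize}
\end{lemma}

\begin{proof}
Replacing $w_e$ by $w_e\rho^{\sigma_e}$, $\rho\in\C^*$, turns $G$ into $G_\rho(\la,z)=G(\la,\rho z)$. We claim that if $G$ satisfies (P3), then $G_\rho$ satisfies (P4) and (P5) for all but finitely many $\rho$.

Since $G$ is irreducible, $\delta\not\equiv0$. Property (P4) can fail for $G_\rho$ only if $\rho^2$ is a product of two zeros of $\delta$. To treat (P5), let $\KK$ be the Zariski closure in $(\C^*)^2$ of the constructible set
\[
\{(u,v):\ u\ne v,\ G(\la,u)=G(\la,v)=0\text{ for some }\la\}.
\]
By \eqref{eq:noflat}, each $u$ is paired with finitely many $v$, so $\dim\KK\le1$. No line $v=cu$ is a component of $\KK$. Otherwise $c\ne1$, and $G(\la,u)$ and $G(\la,cu)$ have infinitely many common zeros. Being irreducible with the same leading term in $\la$, they coincide, contrary to (P3).

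If $z_1\ne z_2$ solve \eqref{eq:system} for $G_\rho$ and the same $(\la,\mu)$, then
\[
(z_1,z_2)\in\rho^{-1}\KK\cap\rho\,\KK^{-1},
\]
where the inverse is taken coordinatewise. Each point of this intersection comes from at most $n^2$ pairs $(\la,\mu)$. So if (P5) fails, the intersection is infinite, and $\KK_1=\rho^2\KK_2^{-1}$ for some one-dimensional components $\KK_1,\KK_2$ of $\KK$. If this happened for infinitely many $\rho$, one pair of components would occur infinitely often. Then $\KK_1$ would be invariant under infinitely many scalings $(u,v)\mapsto(tu,tv)$ and would be a line $v=cu$. This proves the claim.

The set of parameters for which (P4) or (P5) fails is constructible, by Chevalley's theorems on images and on fiber dimension. If it were Zariski dense, it would contain a neighborhood of a point satisfying (P3). It would then contain the biased versions of this point for all $\rho$ near $1$, contradicting the claim.
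\end{proof}

We now return to Laplacian matrices.

\begin{lemma}\label{lem:transfer}
There exist $c\in\R$ and a nonzero polynomial $\theta(w)$ such that $F(\la-c,z)$ satisfies {\rm(P1)--(P5)} whenever $\theta(w)\ne0$.
\end{lemma}

\begin{proof}
Let $\Theta(d,w)$ be a nonzero polynomial outside whose zero set (P1)--(P5) hold. Choose a real point $(d^0,w^0)$ with all $w^0_e>0$ and $\Theta(d^0,w^0)\ne0$. By the Perron--Frobenius theorem, the matrix $\operatorname{diag}(d^0)-\sum_ew^0_eE_{e^-e^+}$ has a real eigenvalue $c$ with a positive eigenvector $\gamma$. For $w^1_e=w^0_e\gamma_{e^+}/\gamma_{e^-}$, the eigenvector equation reads $d_i^0=c+d_i(w^1)$. Therefore the polynomial
\[
\theta(w)=\Theta\big((c+d_i(w))_i,\ (w_e\gamma_{e^-}/\gamma_{e^+})_e\big)
\]
does not vanish at $w^1$. The factors $\gamma_{e^-}/\gamma_{e^+}$ cancel along every cycle. Hence \eqref{eq:expansion}, evaluated at these arguments of $\Theta$, equals $F(\la-c,z)$.
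\end{proof}

\subsection{Laplacian Spectra and Algebraic Curves}

Regard $z^qF(\la,z)$ and $z^pF(\mu,1/z)$ as polynomials in $z$ of formal degree $p+q$, and put
\begin{equation}\label{eq:res}
\begin{aligned}
R(\la,\mu)&=\operatorname{Res}_z\big(z^qF(\la,z),\,z^pF(\mu,1/z)\big),\\
f(x,y)&=R(x+jy,\,x-jy).
\end{aligned}
\end{equation}
Reversing the coefficients of both polynomials and interchanging the polynomials does not change their resultant. Thus $R$ is symmetric, and $f$ has real coefficients. Clearly, $f$ vanishes on $\Lambda$.

Let $\nu_{ik}$ be the least positive integer such that $\nu_{ik}a_i$ and $\nu_{ik}b_k$ are integers. Define
\begin{align}
D&=2\sum_{i,k=1}^n\max(a_i,b_k),\label{eq:D}\\
g&=1+2n\sum_{i=1}^n(n-i)(a_i+b_i)-\sum_{i,k=1}^n\frac1{\nu_{ik}}.\label{eq:g}
\end{align}

\begin{theorem}\label{th:main}
Let $\HH$ be an admissible pattern.
\begin{enumerate}
\item For all positive weights, the Laplacian eigenvalues of all $\HH_m$ lie on a real algebraic curve of order at most $D$. If $p=0$ or $q=0$, then $f=0$ is such a curve, and it is bounded.
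\item For generic positive weights, $f$ is irreducible of degree exactly $D$, and the complex curve $f=0$ has geometric genus $g$. Its real points form the union of $\Lambda$ and a finite set; in particular, they form a bounded set. Every polynomial in $x,y$ that vanishes on the spectra of all $\HH_m$ is divisible by $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with part 2. Let $\theta(w)\ne0$. A real translation of $\la$ does not affect the assertions, so by Lemma~\ref{lem:transfer} we may argue as if $G=F$ satisfied (P1)--(P5). Let $X\subset\C\times\C^*$ be the smooth curve $F=0$, and let $Y$ be the curve \eqref{eq:system} in the variables $(\la,\mu,z)$. They are branched covers of the punctured $z$-plane $\C^*$, of degrees $n$ and $n^2$.

\emph{Step 1: The branches at $0$ and $\infty$.} By (P1) and the Newton--Puiseux theorem, the roots of $F(\cdot,z)$ have the form
\begin{equation}\label{eq:puiseux}
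\la_i(z)=c_iz^{a_i}(1+o(1)),\qquad z\to\infty,
\end{equation}
where $c_i\ne0$, and $c_i\ne c_k$ whenever $i\ne k$ and $a_i=a_k$. Each branch is thus determined by its leading term. Consequently, a loop around $\infty$ moves $\la_i$ along a cycle whose length is the denominator of $a_i$. The same holds at $z=0$ with the exponents $-b_i$.

It follows that the Laurent polynomial $\delta=\prod_{i<k}(\la_i-\la_k)^2$ has highest exponent $2\sum_i(n-i)a_i$ and lowest exponent $-2\sum_i(n-i)b_i$. Hence it has
\[
B=2\sum_i(n-i)(a_i+b_i)
\]
zeros in $\C^*$, counted with multiplicity. Since $X$ is smooth, $F_\la$ vanishes to order $r-1$ at a point of $X$ with ramification index $r$. As $\delta=\pm\prod_iF_\la(\la_i,z)$, the total ramification of $X$ over $\C^*$ is $B$.

By (P4), near any point of $\C^*$ at least one of the two equations \eqref{eq:system} defines an unramified cover. There $Y$ consists of $n$ disjoint copies of the other cover. Hence $Y$ is smooth, and its total ramification over $\C^*$ is $2nB$.

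\emph{Step 2: $Y$ is irreducible.} Let $\Sigma$ be the zero set of $\delta$ in $\C^*$, and let $\pi$ be the fundamental group of $\C^*\setminus(\Sigma\cup\Sigma^{-1})$. By (P3), $\pi$ acts transitively on the set $A$ of roots $\la$ of the first equation, and also on the set $A'$ of roots $\mu$ of the second one.

Let $N$ and $N'$ be the normal subgroups generated by small loops around the points of $\Sigma$ and $\Sigma^{-1}$, respectively. By (P4), $N$ acts trivially on $A'$, and $N'$ acts trivially on $A$. Moreover, $\pi/NN'=\pi_1(\C^*)=\Z$. This quotient permutes the orbits of $N$ on $A$ transitively. If there are $k$ orbits, then the preimage of $k\Z$ in $\pi$ preserves each of them. But this preimage is the fundamental group of the cover $z=t^k$, and it is transitive on $A$ because $F(\la,t^k)$ is irreducible. So $k=1$.

Thus $N$ is transitive on $A$ and fixes $A'$ pointwise. Therefore $\pi$ is transitive on $A\times A'$, and $Y$ is irreducible.

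\emph{Step 3: The order and the genus.} Let $\Gamma$ be the closure of the projection of $Y$ to the $(\la,\mu)$-plane. By \eqref{eq:noflat} and (P5), $\Gamma$ is an irreducible curve and the projection is birational. Hence $\deg\Gamma$ is the number of poles of a generic linear form in $\la,\mu$ on the smooth compactification $\overline Y$.

These poles lie over $z=0$ and $z=\infty$. By \eqref{eq:puiseux} and its analog at $0$, the form grows as $z^{\max(a_i,b_k)}$ on the $n^2$ branches over $\infty$. The orders of the poles there add up to $\sum_{i,k}\max(a_i,b_k)$. The symmetry $(\la,\mu,z)\mapsto(\mu,\la,1/z)$ gives the same number over $0$. Thus $\deg\Gamma=D$.

A loop around $\infty$ moves the branch $(i,k)$ along a cycle of length $\nu_{ik}$. So $\overline Y$ has $S=\sum_{i,k}1/\nu_{ik}$ points over $\infty$, and as many over $0$. By the Riemann--Hurwitz formula,
\[
2\operatorname{genus}(\overline Y)-2=-2n^2+2nB+2(n^2-S).
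\]
Hence the genus is $1+nB-S=g$.

\emph{Step 4: $R$ is the irreducible equation of $\Gamma$.} Write $F=\sum_{k=-q}^pF_k(\la)z^k$; by (P1), $F_p$ and $F_{-q}$ are nonzero. The resultant vanishes exactly on the projection of $Y$ and at the finitely many points where $F_p(\la)=F_{-q}(\mu)=0$ or $F_{-q}(\la)=F_p(\mu)=0$. Since its zero set has no isolated points, this set is $\Gamma$.

Both $\la$ and $\mu$ are nonconstant on $\Gamma$. Near a generic point of $\Gamma$, the roots $z_i(\la)$ and $z'_k(\mu)$ of the two polynomials in \eqref{eq:res} are therefore simple and holomorphic, with nonzero derivatives. In the product
\[
R=\big(F_p(\la)F_{-q}(\mu)\big)^{p+q}\prod_{i,k}\big(z_i(\la)-z'_k(\mu)\big),
\]
exactly one factor vanishes at such a point, by (P5). Hence $\nabla R\ne0$ there, and $R$ is irreducible. The polynomial $f$ is obtained from $R$ by an invertible linear substitution, so it is irreducible of degree $D$ and defines a curve of genus $g$.

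\emph{Step 5: The real points.} For all but finitely many real zeros $\la=x+jy$ of $f$, system \eqref{eq:system} with $\mu=\bar\la$ has exactly one solution $z$. Since $F$ is real, $1/\bar z$ is also a solution. So $|z|=1$ and $\la\in\Lambda$. By \eqref{eq:noflat}, the set $\Lambda$ is infinite. A polynomial that vanishes on all spectra vanishes on $\Lambda$ by Lemma~\ref{lem:floquet}, and so is divisible by $f$ by B\'ezout's theorem. This proves part 2.

\emph{Step 6: Arbitrary weights.} Approximate $w$ by generic positive weights and normalize the corresponding polynomials $f$ so that their coefficient vectors have norm one. A subsequence converges to a nonzero real polynomial of degree at most $D$. It vanishes on $\Lambda$, because the eigenvalues of $L(z)$ depend continuously on $w$.

The coefficients of $f$ are polynomials in $w$, so $\deg f\le D$ for all $w$. Suppose that $q=0$. Then $F$ is a polynomial in $z$, and for large $|\la|$ it has no zeros in the disk $|z|\le1$. Accordingly, $z^pF(\bar\la,1/z)$ has degree exactly $p$, and all its zeros lie in that disk. Hence $f\ne0$ for all large $|\la|$. The case $p=0$ reduces to this one by changing the signs of all shifts.
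\end{proof}

\begin{remark}
The pattern of a ring digraph of \cite{Source} has exactly one cycle with nonzero winding. With a suitable orientation, $p=1$ and $q=0$, so $D=2n$. Thus part 1 contains the localization given by \cite[Theorem~2]{Source}. Genericity cannot be omitted from part 2: for instance, undirected networks have real spectra.
\end{remark}

\subsection{Curves of Order $2n$ and Curves of Higher Order}

We can now determine how far the order $2n$ extends.

\begin{corollary}\label{cor:2n}
For an admissible pattern,
\[
2n\le 2n\max(p,q)\le D\le2n(p+q).
\]
The locus $\Lambda$ lies on a curve of order at most $2n$ for every choice of positive weights if and only if one of the following conditions holds:
\begin{itemize}
\item[\rm(a)] all cycles with nonzero winding have the same winding, and no two of them are node-disjoint;
\item[\rm(b)] all cycles with nonzero winding are Hamiltonian and have winding $\pm1$.
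\end{itemize}
\end{corollary}

\begin{proof}
The inequalities follow from \eqref{eq:D}. By Theorem~\ref{th:main}, the property in question is equivalent to $D=2n$, which requires $p,q\le1$. Condition (a) is equivalent to $\{p,q\}=\{0,1\}$, and then $D=2n$.

Let $p=q=1$, and let $l_+$ and $l_-$ be the least lengths of cycles with windings $1$ and $-1$. Then $a_i=1/l_+$ for $i\le l_+$, $b_k=1/l_-$ for $k\le l_-$, and the other slopes are zero. Formula \eqref{eq:D} gives $D=4n-2\min(l_+,l_-)$, which equals $2n$ exactly when (b) holds. It remains to note that (b) implies $p,q\le1$.
\end{proof}

In the following examples the weights are generic.

\begin{example}
Let each agent on a ring follow its $p$ nearest predecessors and $q$ nearest successors, with $n$-periodic weights. A packing $C$ has $\sigma(C)\le p|C|/n$, and for $p>0$ the longest forward arcs form a packing with $|C|=n$ and $\sigma(C)=p$. Hence $a_i=p/n$ and, likewise, $b_i=q/n$. Therefore
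\begin{align*}
D&=2n\max(p,q),\\
g&=1+n(n-1)(p+q)-n\gcd(n,p,q).
\end{align*}
\end{example}

\begin{example}
Take any strongly connected macro-vertex with zero shifts, and let each agent also follow its own copy in the next macro-vertex. Then $a_i=1$ and $b_i=0$, so $D=2n^2$ and $g=1+n^2(n-2)$. This is the largest possible order when only adjacent macro-vertices interact, since all slopes are then at most~$1$.
\end{example}

\begin{example}
Let $n=2$. Take a loop at node $1$ with shift $1$, an arc $1\to2$ with shift $0$, and an arc $2\to1$ with shift $-1$, with weights $w_1,w_2,w_3$, respectively. The slopes are $a=(1,0)$ and $b=(\frac12,\frac12)$, so the curve is a sextic of genus $5$. Here $zF=A_2z^2+A_1z+A_0$ with
\begin{gather*}
A_2=w_1(\la-w_3),\qquad A_0=-w_2w_3,\\
A_1=(\la-w_1-w_2)(\la-w_3),
\end{gather*}
and the equation $f=0$ reads
\[
\big(|A_2|^2-A_0^2\big)^2=\big|A_2\bar A_1-A_0A_1\big|^2 .
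\]
\end{example}

\subsection{Nearest-Neighbor Rings with Arbitrary Weights}

Suppose that agent $i$ follows agent $i-1$ with weight $u_i>0$ and agent $i+1$ with weight $v_i\ge0$, where both sequences are $n$-periodic and a zero weight means that the arc is absent. Put $\alpha=u_1\cdots u_n$ and $\beta=v_1\cdots v_n$. Only the full forward and backward cycles have nonzero winding, so \eqref{eq:expansion} becomes
\[
F(\la,z)=P(\la)-\alpha z-\beta/z .
\]
Here $P$ is a real polynomial of degree $n$, and $P(0)=\alpha+\beta$. If $\alpha=\beta$, then $\LL_m$ is diagonally similar to a symmetric matrix, and the spectra lie on the real axis.

For $k\ge1$, let $T_k$ be the polynomial of degree $k$ defined by
\[
T_k\big(\alpha^{1/k}t+\beta^{1/k}/t\big)=\alpha t^k+\beta/t^k .
\]
It is a rescaled Chebyshev polynomial if $\beta>0$, and the $k$th power if $\beta=0$.

\begin{theorem}\label{th:rings}
Let $\alpha\ne\beta$, and let $\kappa$ be the largest integer such that $P=T_\kappa\circ Q$ for a real polynomial $Q$. Put $\alpha_1=\alpha^{1/\kappa}$ and $\beta_1=\beta^{1/\kappa}$. Then $\Lambda$ is exactly the real curve
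\begin{equation}\label{eq:ringcurve}
\big|\alpha_1Q(\la)-\beta_1Q(\bar\la)\big|^2=(\alpha_1^2-\beta_1^2)^2 .
\end{equation}
This equation is irreducible. Hence the least order of a curve containing the spectra of all round replications is $2n/\kappa$.
\end{theorem}

\begin{proof}
The nonzero solutions $z$ of $\alpha z+\beta/z=P(\la)$ are the $\kappa$th powers of the nonzero solutions $t$ of $\alpha_1t+\beta_1/t=Q(\la)$. Hence $\la\in\Lambda$ if and only if $Q(\la)$ lies on the ellipse $\{\alpha_1t+\beta_1\bar t:|t|=1\}$, which is equivalent to \eqref{eq:ringcurve}. This equation has degree $2n/\kappa$ and infinitely many real solutions. It remains to prove irreducibility.

Let $\beta=0$. Orevkov \cite{Orevkov} proved that for a nonconstant complex polynomial $Q$, the polynomial $|Q(x+jy)|^2-1$ is reducible only if $Q$ is a proper power of a complex polynomial. Since $P$ is real and $P(0)>0$, any polynomial root of $P$ becomes real when normalized to be positive at $0$. By the maximality of $\kappa$, the polynomial $Q/\alpha_1$ is not a proper power, and the claim follows.

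Now let $\beta>0$, and put $z_0=\sqrt{\beta/\alpha}$. By the Perron--Frobenius theorem, $L(z_0)$ has a simple real eigenvalue $\la_0$. It is a simple root of $P^2-4\alpha\beta$. Thus the equation $F=0$ defines a quadratic field extension $K=\C(\la,z)$ of $\C(\la)$, with the involution $\iota:z\mapsto\beta/(\alpha z)$. The smooth point $(\la_0,z_0)$ is fixed by $\iota$ and by complex conjugation.

We claim that $z$ is a $k$th power in $K$ if and only if $P=T_k\circ Q_k$ for a real polynomial $Q_k$. Suppose that $z=t^k$, and normalize $t$ to be positive at $(\la_0,z_0)$. The $k$th powers of $t\cdot\iota t$ and of the quotient of $t$ by its conjugate function are constant. So these two functions are constant. Evaluation at $(\la_0,z_0)$ shows that $t\cdot\iota t=(\beta/\alpha)^{1/k}$ and that $t$ is defined over $\R$. Hence $Q_k=\alpha^{1/k}(t+\iota t)$ lies in $\R(\la)$ and satisfies $T_k(Q_k)=P$, so it is a polynomial. Conversely, given $Q_k$, one of the roots $t$ of $\alpha^{1/k}t+\beta^{1/k}/t=Q_k$ satisfies $t^k=z$. The field $\C(\la,t)$ contains $K$ and has degree at most two over $\C(\la)$, so it equals $K$. This proves the claim.

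Consequently, $K=\C(\la,t)$, where
\[
Q(\la)=\alpha_1t+\beta_1/t,
\]
and $t$ is not a proper power in $K$. Let $K'=\C(\mu,t)$ be the mirror field, defined by $Q(\mu)=\alpha_1/t+\beta_1t$. We embed both fields in an algebraic closure of $\C(t)$ and show that they are linearly disjoint over $\C(t)$. The first step is an argument of Fried \cite{Fried}.

Suppose that they are not, and choose a minimal pair of intermediate fields $K_1\subseteq K$ and $K_1'\subseteq K'$ that are not linearly disjoint. Let $N'$ be the Galois closure of $K_1'$, and put $K_0=K_1\cap N'$. The fields $K_1$ and $N'$ are linearly disjoint over $K_0$, so $[K_1K_1':K_0K_1']=[K_1:K_0]$. If $K_0\ne K_1$, minimality gives $[K_0K_1':K_1']=[K_0:\C(t)]$. Multiplying the two equalities shows that $K_1$ and $K_1'$ are linearly disjoint, a contradiction. Hence $K_1\subseteq N'$. By symmetry, $K_1$ and $K_1'$ have the same Galois closure, and thus the same finite set $\Sigma_1$ of branch points in $\C^*$.

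The extension $K/\C(t)$ is totally ramified at $\infty$, so its monodromy group contains a full cycle. Therefore it has at most one intermediate field of each degree. Since $\iota$ preserves $\C(t)$, it preserves $K_1$, and $\Sigma_1$ is invariant under $t\mapsto\beta_1/(\alpha_1t)$. The same argument for $K'$ shows that $\Sigma_1$ is invariant under $t\mapsto\alpha_1/(\beta_1t)$. The composition of these maps is multiplication by the positive number $(\alpha_1/\beta_1)^2\ne1$, so $\Sigma_1$ is empty. Thus $K_1=\C(t^{1/k})$ with $k>1$, which is impossible because $t$ is not a proper power in $K$.

We conclude that $K\otimes_{\C(t)}K'$ is a field. The conic
\[
(\alpha_1U-\beta_1V)(\alpha_1V-\beta_1U)=(\alpha_1^2-\beta_1^2)^2
\]
is isomorphic to $\C^*$ via $U=\alpha_1t+\beta_1/t$, $V=\alpha_1/t+\beta_1t$. The complexification of \eqref{eq:ringcurve} is obtained by substituting $U=Q(\la)$ and $V=Q(\mu)$. Its coordinate ring is therefore a free $\C[t^{\pm1}]$-module that embeds in $K\otimes_{\C(t)}K'$. So this ring is a domain, and the equation is irreducible.
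\end{proof}

The ring digraphs of \cite{Source} correspond to $u_i=1$ and $v_i\in\{0,1\}$, with at least one $v_i=0$. Let $i_1,\dots,i_r$ be the cyclic gaps between consecutive indices with $v_i=0$, so that $i_1+\dots+i_r=n$. A ring is \emph{simple} in the sense of \cite{Source} if this cyclic sequence is not a repetition of a shorter one. By \cite{AC},
\begin{equation}\label{eq:AC}
P=\prod_{k=1}^r(-1)^{i_k}Z_{i_k},\quad Z_i=\prod_{l=1}^i\Big(\la-4\cos^2\frac{\pi l}{2i+1}\Big).
\end{equation}

\begin{corollary}\label{cor:count}
For an unweighted ring digraph, let $c_i$ be the number of gaps equal to $i$. The least order of a curve containing the spectra of its round replications is
\[
2n/\gcd(c_1,\dots,c_n).
\]
The simple rings on $n\ge2$ nodes give exactly $\mathsf p(n)-\tau(n)+1$ distinct curves, where $\mathsf p(n)$ is the number of partitions of $n$ and $\tau(n)$ is the number of its divisors.
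\end{corollary}

\begin{proof}
Each $Z_i$ has simple roots, and its largest root is not a root of $Z_l$ for $l<i$. The multiplicity of this root in $P$ is thus $c_i$ plus a sum of certain $c_l$ with $l>i$. By descending induction, the roots of $P$ determine all $c_i$, and $P$ is a $k$th power if and only if $k$ divides all $c_i$. The first claim now follows from Theorem~\ref{th:rings} with $\alpha=1$ and $\beta=0$.

If two rings on $n$ nodes have the same curve, their irreducible polynomials $Q(\la)Q(\mu)-1$ are proportional. The polynomials $Q$ have leading coefficients $\pm1$, so they agree up to sign, and so do the polynomials $P$. Hence the curves correspond bijectively to the partitions of $n$ into gaps. A partition with one part, or with two different parts, is realized by a simple ring: list the parts in nondecreasing order. The remaining $\tau(n)-1$ partitions consist of several equal parts and are not realized by simple rings.
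\end{proof}

For example, the simple ring with gaps $(1,1,2,2)$ has $n=6$, but its curve has order $6$ rather than $12$. For $n=20$ there are exactly $622$ curves, whereas the upper bound in \cite[Corollary~2]{Source} is $52377$.

\section{A Consensus Criterion}\label{sec:cons}

\subsection{The Consensus Region}

Consider identical linear agents on $\HH_m$,
\begin{equation}\label{eq:agents}
\mathbf a(s)x=-\mathbf b(s)\LL_mx,\qquad s=\tfrac{d}{dt},
\end{equation}
where $\mathbf a$ and $\mathbf b$ are coprime nonzero real polynomials with $\deg\mathbf a>\deg\mathbf b$. Consensus means that the differences between the states of the agents tend to zero for all initial conditions. Put $\phi=\mathbf a/\mathbf b$, and let $\Omega$ be the set of $\zeta\in\C$ such that all roots of $\mathbf a-\zeta\mathbf b$ have negative real parts. We use the following known criterion.

\begin{lemma}[\cite{PolyakTsypkin,Hara}; see {\cite[Lemma~3]{Source}}]\label{lem:cons}
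On a strongly connected digraph, system \eqref{eq:agents} reaches consensus if and only if all nonzero eigenvalues of $-\LL_m$ lie in $\Omega$.
\end{lemma}

\subsection{Consensus in Systems on Periodic Ring Digraphs}

As in \cite{Source}, we intersect the spectral curve with the boundary of the consensus region. Let the pattern be admissible, and let the positive weights satisfy $\theta(w)\ne0$. Writing $f(x+jy)$ for $f(x,y)$, put
\[
\chi(\omega)=|\mathbf b(j\omega)|^{2D}f\big(-\phi(j\omega)\big),\qquad\omega\in\R .
\]
This is a real polynomial in $\omega$. It is nonzero, because $|\phi(j\omega)|\to\infty$ and the curve $f=0$ is bounded by Theorem~\ref{th:main}. Let $\mathcal Z$ consist of $0$ and the finite values $-\phi(j\omega)$ at the real roots of $\chi$. By \eqref{eq:noflat}, the set
\[
W=\{z:\ |z|=1,\ F(\zeta,z)=0\text{ for some }\zeta\in\mathcal Z\}
\]
is finite, and it contains $1$. It divides the unit circle into open arcs. Choose one \emph{test point} on each arc.

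\begin{theorem}\label{th:cons}
Let $\HH$ be admissible, and let the weights be positive with $\theta(w)\ne0$. If $-L(z)$ has an eigenvalue outside $\Omega$ at some test point $z$, then consensus fails for all sufficiently large $m$. Otherwise, system \eqref{eq:agents} reaches consensus on $\HH_m$ if and only if the nonzero eigenvalues of $-L(1)$ lie in $\Omega$ and $W\setminus\{1\}$ contains no $m$th root of unity.
\end{theorem}

\begin{proof}
Let $z$ lie on one of the arcs, and let $\la$ be an eigenvalue of $L(z)$. Then $f(\la)=0$ and $\la\notin\mathcal Z$. Hence $\la\ne0$, and $\mathbf a+\la\mathbf b$ has no roots on the imaginary axis. By continuity, the number of eigenvalues of $-L(z)$ in $\Omega$ is constant on each arc. Every arc contains an $m$th root of unity for all large $m$, so Lemmas~\ref{lem:floquet} and~\ref{lem:cons} give the first claim.

If all test points pass, it remains to examine the $m$th roots of unity in $W$. The root $z=1$ gives the condition on $L(1)$. For any other such root, $L(z)$ has an eigenvalue $\zeta\in\mathcal Z$. It is nonzero, since $0$ is a simple eigenvalue of $\LL_m$. Hence $-\zeta=\phi(j\omega)\notin\Omega$ for some real $\omega$, and consensus fails.
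\end{proof}

\section{Conclusions}

We have extended the localization of Laplacian spectra on algebraic curves from unweighted nearest-neighbor rings to all periodic rings with an admissible pattern. Specifically, we have:
\begin{itemize}
\item bounded the order of the curve for all positive weights, and found its exact order, genus, and irreducible equation for generic weights;
\item characterized the admissible patterns for which order $2n$ suffices for all weights;
\item found the exact order for every weighted nearest-neighbor ring, and the exact number of curves in the unweighted case;
\item reduced consensus for all ring lengths to a finite test, for generic weights.
\end{itemize}
For nongeneric weights outside the nearest-neighbor class, Theorem~\ref{th:main} gives only an upper bound. A description of all weights at which the order drops remains open.

\end{document}
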